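\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\H}{\mathrm{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Sharp Rates and Limit Laws for\\ Density--Rips Persistence Landscapes\\ at Positive Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density--Rips bifiltration is a standard tool for the topological analysis of noisy data. We study how its persistence landscape, computed from one cloud of $N$ points, approaches that of the population, at scales bounded away from zero. We prove a second-order stability theorem for Euclidean Vietoris--Rips complexes. For a $C^2$ filter and a sampling density on $\R^D$ that is bounded below on the relevant compact sublevel set, it bounds the error due to sampling the vertices by $O((\log N/N)^{2/(D+q+1)})$ in homological degree $q\le D-1$. Classical stability gives the exponent $1/D$. For $1\le q\le D-1$, our rate is attained, logarithm included, by distributions with Gaussian noise. For loops in dimension $D\ge3$ and a Gaussian density estimate of fixed bandwidth, we find the limit law wherever the landscape is governed by a unique nondegenerate death triangle. The law is Weibull, and in $\R^3$ the rate is $N^{-2/5}$ or $N^{-3/7}$, according to whether the triangle is isosceles or equilateral. We also obtain confidence bands from a single cloud. For ordinary Rips barcodes of compact $C^2$ $m$-manifolds at positive scales, the same method gives the rate $(\log N/N)^{2/(m+q)}$ for $q\le m$, which is sharp up to the logarithm when $q\ge1$.
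\end{abstract}

\section{Introduction}

\emph{Persistent homology} describes a point cloud by the components, loops and cavities that it exhibits across a range of scales. When the data are noisy, it is useful to vary a density threshold together with the scale. This leads to the \emph{density--Rips bifiltration}, whose homology can be summarized by the \emph{multiparameter persistence landscape} \cite{Bub15,Vip20}. Garc\'ia-Redondo, Monod and Wang \cite{GMW25} proved a functional central limit theorem for these landscapes, derived confidence bands, and applied them to loops in noisy clouds in $\R^3$. Their bands use many independent clouds of a fixed size $N$ and cover the mean landscape of such a cloud. This leaves open what the landscape of one cloud says about the distribution that generated it.

The usual tool for this question is \emph{stability} \cite{CdSO14}, which bounds the error by the Hausdorff distance between the sample and the underlying set. In dimension $m$ this distance has order $(\log N/N)^{1/m}$. The resulting rate is minimax up to logarithms when all scales are included and no smoothness is assumed \cite{CGLM15}. Bounds of this type also underlie the known estimates for the bias of mean landscapes \cite{CFL+15} and the consistency of function--Rips bifiltrations \cite{Les12,ALLO24}. Central limit theorems for multiparameter persistent Betti numbers \cite{BH21} concern a different regime, in which one counts many microscopic features.

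This paper shows that, for smooth models at positive scales, the Hausdorff rate is not the true rate in low degrees. The true exponent depends on the homological degree $q$. The reason is that a vertex of a $(q+1)$-simplex has only $q+1$ neighbors, so a sample point that replaces it must be accurate in only a few directions. An error in any other direction enters quadratically. The difficulty is that one vertex lies in many simplices, which ask for different replacements. Our contributions, all at scales above a fixed $r_0>0$, are:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item a deterministic \textit{second-order stability theorem} (Theorem \ref{thm:stability}), and the resulting \textit{rates} for $C^2$ models with density bounded below, with no genericity assumption (Theorem \ref{thm:rates});
\item \textit{Weibull limit laws} at nondegenerate death simplices of two types, which in degree one exhaust the nondegenerate triangles (Theorem \ref{thm:weibull});
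\item examples with \textit{matching lower bounds} in degrees $1\le q\le D-1$ (Theorem \ref{thm:sharp}); and
\item \textit{confidence bands from a single cloud} for the population landscape at a fixed bandwidth (Theorem \ref{thm:band}).
\end{enumerate}
For loops in $\R^3$ under Gaussian noise, the case studied in \cite{GMW25}, the worst-case exponent is $2/5$ rather than $1/3$.

The closest earlier result is that of Arnal, Cohen-Steiner and Divol \cite{ACD24}, who obtained a quadratic improvement of stability for the macroscopic part of \v{C}ech diagrams of submanifolds. Their argument concerns unions of balls, and its exponent does not depend on the degree. Our exponent for $q=0$ is familiar from random convex hulls \cite{DW96}. On the round circle, Adamaszek and Adams \cite{AA17} analyzed random Rips complexes through nearly regular polygons in the sample. To our knowledge, the degree-dependent rates and the limit laws below are new.

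\section{Background}

We fix notation and state the standard results that the proofs use.

\subsection{Density--Rips Modules and Landscapes}

\noindent\textbf{Persistence Modules.} Let $A\subset\R^D$, let $g:\R^D\to\R$ be a \emph{filter}, and let $\x=(r,a)$ with $r>0$. The complex $K(A,g)_\x$ consists of the finite nonempty subsets of $A\cap\{g\le a\}$ of diameter at most $r$. Since we use sublevel sets, a density enters with a minus sign. We fix a coefficient field, a degree $q\ge0$, and a \emph{window}
\[W=[r_0,\infty)\times(-\infty,a_1],\qquad r_0>0.\]
The module $M(A,g)$ equals $\H_q(K(A,g)_\x)$ for $\x\in W$ and is zero elsewhere. We use ordered simplicial chains, so a basic $j$-chain is a $(j+1)$-tuple of vertices of a simplex, with repetitions allowed.

\begin{definition}[Multiparameter Persistence Landscape \cite{Vip20}]
With $\one=(1,1)$ and $\sup\emptyset=0$, the landscape of a module $M$ is
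\[\lambda_M(k,\x)=\sup\{h\ge0:\rk(M_{\x-h\one}\to M_{\x+h\one})\ge k\},\qquad k\ge1.\]
\end{definition}

We write $\lambda_{A,g}$ for the landscape of $M(A,g)$. Supremum norms of landscapes are taken over all $k$ and $\x$. An \emph{$\epsilon$-interleaving} consists of natural maps $M_\x\to M'_{\x+\epsilon\one}$ and $M'_\x\to M_{\x+\epsilon\one}$ whose composites are internal maps, and $d_I(M,M')$ is the infimum of such $\epsilon$. Factoring internal maps through an interleaving, and using inclusions of complexes, gives
\begin{equation}\label{eq:basic}
\|\lambda_M-\lambda_{M'}\|_\infty\le d_I(M,M'),\qquad d_I(M(A,g),M(A,g'))\le\|g-g'\|_\infty .
\end{equation}

\noindent\textbf{Acyclic Carriers.} Suppose that each basis element of a free augmented chain complex is assigned an acyclic subcomplex of a second complex, containing the subcomplexes assigned to the terms of its boundary. Then some augmentation-preserving chain map is carried by this assignment, and any two such maps are chain homotopic \cite[\S13]{Mun84}. Two simplicial maps are \emph{contiguous} if the union of their images of each simplex is a simplex. Contiguous maps agree on homology.

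\subsection{The Sampling Model and Probabilistic Tools}

\noindent\textbf{Sampling.} Let $X$ consist of $N$ independent points with law $P$ on a set $S\subset\R^D$, and let $\hat g$ be an estimate of a filter $g$. The \emph{sample} and \emph{population} landscapes are
\[\hat\lambda=\lambda_{X,\hat g},\qquad\lambda=\lambda_{S,g}.\]
Our rates require the following assumption.
\begin{enumerate}[label=(A)]
\item The set $S$ is closed and is an $m$-dimensional $C^2$ submanifold without boundary, possibly $S=\R^D$, and $g\in C^2(\R^D)$. For some $a_2>a_1$, the set $S\cap\{g\le a_2\}$ is compact, and $P$ has a density $p$ on $S$ that is bounded away from zero on this set.
\end{enumerate}

\noindent\textbf{The Gaussian Model.} In the main example, $S=\R^D$ and $P$ is any distribution convolved with a nondegenerate Gaussian. Further, $-\hat g$ is the Gaussian kernel density estimate with a fixed bandwidth, $g=\E\hat g$, and $a_1<0$. Then (A) holds and $p$ is continuous. Translates of the kernel form a bounded VC class. Hence $\E\|\hat g-g\|_\infty=O(N^{-1/2})$, and the bootstrap gives asymptotically valid quantiles for $\|\hat g-g\|_\infty$ \cite{vdVW96,FLR+14}.

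\medskip\noindent\textbf{Nets and Poisson Approximation.} For a VC class of sets there is $C$ such that, with probability at least $1-N^{-2}$, the sample meets every member of measure at least $C\log N/N$ \cite{HW87,BEHW89}.

Let $Z=\sum_iI_i$ be a finite sum of indicators, where $I_i$ is independent of the family $\{I_l:l\notin\mathcal N_i\}$ and $i\in\mathcal N_i$. Then \cite[Theorem 1]{AGG89} gives
\begin{equation}\label{eq:poisson}
|\Prob(Z=0)-e^{-\E Z}|\le\sum_i\sum_{l\in\mathcal N_i}\E I_i\,\E I_l+\sum_i\sum_{l\in\mathcal N_i\setminus\{i\}}\E[I_iI_l].
\end{equation}

\section{A Second-Order Stability Theorem for Density--Rips Modules}

Put $\Omega=S\cap\{g\le a_1\}$. In place of the Hausdorff distance, we use the \emph{directional covering radii} of a finite nonempty set $X\subset S$. For $j\ge0$, these are
\begin{equation}\label{eq:delta}
\delta_j=\sup_{\substack{y\in\Omega\\|u_1|=\dots=|u_j|=1}}\ \min_{z\in X}\ \max\Big\{\frac{|z-y|^2}{r_0},\ g(z)-g(y),\ \max_{i\le j}\langle z-y,u_i\rangle\Big\}.
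\end{equation}
They are nonnegative and nondecreasing in $j$.

\begin{theorem}[Second-Order Stability]\label{thm:stability}
For any set $S\subset\R^D$, any filter $g$ and any finite nonempty $X\subset S$,
\[d_I(M(X,g),M(S,g))\le4\delta_{q+1}\qquad\text{and}\qquad-4\delta_q\le\lambda_{X,g}-\lambda_{S,g}\le4\delta_{q+1}.\]
\end{theorem}

\begin{theorem}[Convergence Rates]\label{thm:rates}
Assume \textup{(A)}. There is $C$ such that, for large $N$, the following hold with probability at least $1-N^{-2}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $j\le q+1$ we have $\delta_j\le C(\log N/N)^{2/(m+\min(j,m))}$. If $q\le m-1$, then for every $\hat g$,
\[\|\hat\lambda-\lambda\|_\infty\le d_I(M(X,\hat g),M(S,g))\le4C\Big(\frac{\log N}N\Big)^{\frac2{m+q+1}}+\|\hat g-g\|_\infty .\]
\item Suppose that $S$ is compact, $p$ is bounded away from zero on $S$, and $q\le m$. Then the ordinary degree-$q$ Rips barcodes of $X$ and $S$, restricted to scales $r\ge r_0$, are within bottleneck distance $C(\log N/N)^{2/(m+q)}$.
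\end{enumerate}
\end{theorem}

Call a finite nonempty set $\tau\subset\Omega$ \emph{$\delta$-liftable} if for each $y\in\tau$ there is $z=z(y,\tau)\in X$ with
\begin{equation}\label{eq:lift}
\begin{gathered}
|z-y|^2\le\delta r_0,\qquad g(z)\le g(y)+\delta,\\
\langle z-y,y-w\rangle\le\delta\max\{|y-w|,r_0\}\quad\text{for all }w\in\tau.
\end{gathered}
\end{equation}
These sets form a simplicial complex $\mathcal L_\delta$. By \eqref{eq:delta}, it contains every subset of $\Omega$ with at most $j+1$ points once $\delta\ge\delta_j$. The point $z(y,\tau)$ depends on $\tau$, so it does not define a vertex map. The next lemma assembles these choices into a chain map.

\begin{lemma}\label{lem:lift}
There is a chain map $\Phi$ from $\mathcal L_\delta$ to the full simplex on $X$ such that, for every $\x\in W$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Phi$ sends chains of $\mathcal L_\delta\cap K(S,g)_\x$ to chains of $K(X,g)_{\x+4\delta\one}$;
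\item every cycle $c$ of $\mathcal L_\delta\cap K(S,g)_\x$ is homologous to $\Phi c$ in $K(X\cup Y,g)_{\x+4\delta\one}$, where $Y$ is the vertex set of $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the complex whose vertices are the pairs $(y,\tau)$ with $y\in\tau\in\mathcal L_\delta$, and in which $\{(y_i,\tau_i)\}_i$ is a simplex when $y_i\in\tau_l$ for all $i$ and $l$. For $\sigma\in\mathcal L_\delta$, let $L(\sigma)$ be the subcomplex induced on the vertices with $\tau\subset\sigma$. It increases with $\sigma$.

On $L(\sigma)$, the map $(y,\tau)\mapsto(y,\sigma)$ is contiguous to the identity, and its image is a single simplex. Hence $L(\sigma)$ is acyclic, and there is a chain map $s$ from $\mathcal L_\delta$ to $L$ carried by $\sigma\mapsto L(\sigma)$. Define vertex maps $\pi(y,\tau)=y$ and $\zeta(y,\tau)=z(y,\tau)$, and put $\Phi=\zeta s$.

Let $\x=(r,a)\in W$ and $\sigma\in\mathcal L_\delta\cap K(S,g)_\x$, and let $\xi=\{(y_i,\tau_i)\}_i$ be a simplex of $L(\sigma)$. Each point of $\pi(\xi)\cup\zeta(\xi)$ has the form $y_i+v_i$, where $v_i=0$ or $v_i=z(y_i,\tau_i)-y_i$. At such a point $g\le a+\delta$. Since $y_l\in\tau_i$, condition \eqref{eq:lift} gives $\langle v_i,y_i-y_l\rangle\le\delta r$. Any two such points therefore satisfy
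\begin{align*}
|y_i+v_i-y_l-v_l|^2&=|y_i-y_l|^2+2\langle v_i-v_l,y_i-y_l\rangle+|v_i-v_l|^2\\
&\le r^2+4\delta r+4\delta r_0\le(r+4\delta)^2.
\end{align*}
This proves (i). It also shows that $\pi$ and $\zeta$, restricted to the union of the $L(\sigma)$ over the simplices of $c$, are contiguous maps into $K(X\cup Y,g)_{\x+4\delta\one}$. So $\Phi c$ is homologous to $\pi sc$ there. Finally, $\pi s$ and the identity are both carried by $\sigma\mapsto\sigma$, so $\pi sc$ is homologous to $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Take $\delta=\delta_{q+1}$, which we may assume finite. For $\x\in W$, the complex $\mathcal L_\delta$ contains the $(q+1)$-skeleton of $K(S,g)_\x$. Hence $\Phi$ induces maps $M(S,g)_\x\to M(X,g)_{\x+4\delta\one}$, taken to be zero if either index is outside $W$. They are natural because $\Phi$ does not depend on $\x$. Inclusion gives maps in the other direction. Both composites are internal maps by Lemma \ref{lem:lift}(ii); for the composite starting in $X$, note that $Y\subset X$. This proves the interleaving bound and, by \eqref{eq:basic}, the upper bound on the landscape.

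Now take $\delta=\delta_q$ and $4\delta<h<\lambda_{S,g}(k,\x)$. There are $k$ cycles at $\x-h\one$ whose classes are independent in $M(S,g)_{\x+h\one}$. Their simplices have at most $q+1$ vertices, so they lift to homologous cycles of $K(X,g)_{\x-(h-4\delta)\one}$. The lifts are independent in $M(S,g)_{\x+h\one}$, and hence in $M(X,g)_{\x+(h-4\delta)\one}$. Thus $\lambda_{X,g}(k,\x)\ge h-4\delta$.
\end{proof}

To first order, \eqref{eq:delta} imposes $j+1$ linear constraints. Because they are one-sided, one of them costs nothing.

\begin{lemma}\label{lem:volume}
Let $\ell_0,\dots,\ell_j\in\R^m$ have norm at most $b$, and let $0<\rho\le1$. The set $\{v:|v|\le\rho,\ \langle\ell_i,v\rangle\le\rho^2\text{ for all }i\}$ has volume at least $c\rho^{m+\min(j,m)}$, where $c>0$ depends only on $m$, $j$ and $b$.
\end{lemma}

\begin{proof}
Let $\nu=\sum\theta_i\ell_i$ be the point of least norm in the convex hull of the $\ell_i$, labeled so that $\theta_0\ge1/(j+1)$. Put $w=-\nu/|\nu|$, or $w=0$ if $\nu=0$. Minimality gives $\langle\ell_i,w\rangle\le-|\nu|$ for all $i$. Suppose that
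\[|v|\le\frac{\rho}{2(j+1)},\qquad|\langle\ell_i,v\rangle|\le\frac{\rho^2}{j+1}\quad(1\le i\le j).\]
Since $\theta_0\ell_0=\nu-\sum_{i\ge1}\theta_i\ell_i$, we get $\langle\ell_0,v\rangle\le|\nu|\rho/2+\rho^2$. Hence $v+\rho w/2$ lies in the required set. The admissible $v$ include the product of a ball of radius $c'\rho^2$ in the span of $\ell_1,\dots,\ell_j$ with a ball of radius $c'\rho$ in its orthogonal complement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Near $y\in\Omega$, the manifold $S$ is a graph $v\mapsto y+v+O(|v|^2)$ over its tangent space, uniformly in $y$. Apply Lemma \ref{lem:volume} to the tangential parts of $u_0=\nabla g(y)$ and $u_1,\dots,u_j$. For small $\rho$, it shows that
\[\{z:|z-y|\le2\rho,\ \langle z-y,u_i\rangle\le C_1\rho^2\text{ for }0\le i\le j\}\]
has $P$-measure at least $c\rho^{m+\min(j,m)}$. Intersections of a ball with at most $q+2$ half-spaces form a VC class. With the stated probability, $X$ therefore meets all these sets when $\rho^{m+\min(j,m)}=C_2\log N/N$. Taylor's formula for $g$ gives $\delta_j\le C_3\rho^2$. Part (a) now follows from Theorem \ref{thm:stability} and \eqref{eq:basic}.

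For (b), take $g=0$ and $a_1>0$. The constraint $u_0$ is absent, so $\delta_{q+1}=O((\log N/N)^{2/(m+q)})$. The maps in the proof of Theorem \ref{thm:stability} then interleave the one-parameter Rips modules on $[r_0,\infty)$. For Rips modules of compact sets, the interleaving distance bounds the bottleneck distance \cite{CdSO14}.
\end{proof}

\section{Limit Laws and Lower Bounds for Density--Rips Landscapes}

Except in Theorem \ref{thm:sharp}(c), this section assumes (A) with $S=\R^D$, $p$ continuous and $q\ge1$. Fix $\x=(r,a)$. Along the line $\x+t\one$, a tuple $\sigma=(y_0,\dots,y_j)$ enters the filtration at time $F(\sigma)=\max_e\varphi_e(\sigma)$, where the functions $\varphi_e$ are
\[\varphi_i=g(y_i)-a,\qquad\varphi_{il}=|y_i-y_l|-r\quad(i<l).\]
Those that attain the maximum are \emph{active}. They are $C^2$ near $\sigma$ if $F(\sigma)>0$. We call $\sigma$ \emph{stationary} if zero is a convex combination of the active gradients. This is a weighted version of the critical configurations of the diameter studied by Katz \cite{Kat89}.

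\begin{definition}[Regular Point]
The pair $(k,\x)$ is \emph{regular} if $h=\lambda(k,\x)$ satisfies $0<h<a_1-a$ and the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item The value is governed by a death: $\lambda(k,\x+u\one)=h-u$ for all $u$ near $0$.
\item Up to order, exactly one stationary $(q+2)$-tuple $\sigma^*=(y_0^*,\dots,y_{q+1}^*)$ has $F=h$, and its entries are distinct.
\item Up to scale, the active gradients at $\sigma^*$ satisfy exactly one linear relation $\sum\theta_e\nabla\varphi_e=0$. It has $\theta_e>0$ and $\sum\theta_e=1$, and $Q=\sum\theta_e\nabla^2\varphi_e$ is positive definite on the orthogonal complement $T$ of the active gradients.
\end{enumerate}
A regular point has \emph{star type} if, after reordering, the active functions are exactly the $\varphi_i$ and the $\varphi_{0i}$, and the vectors $y_i^*-y_0^*$, $i\ge1$, are linearly independent. It has \emph{equilateral type} if $q=1$ and all six functions are active.
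\end{definition}

For $q=1$, star type means an isosceles triangle with a shorter base. We attach a shape $\beta$ and a rate $\gamma$ to each type:
\[
\text{star: }\ \beta=\frac{D+q+1}2,\ \ \gamma=\frac1\beta;\qquad\quad\text{equilateral: }\ \beta=\frac{3D+5}2,\ \ \gamma=\frac3\beta.
\]

\begin{theorem}[Weibull Limit Laws]\label{thm:weibull}
Let $(k,\x)$ be regular of star or equilateral type. Suppose that $\|\hat g-g\|_\infty=o_P(N^{-\gamma})$, as holds in the Gaussian model when $D\ge3$. Then there is $\kappa\in(0,\infty)$ such that
\[\Prob\big(N^\gamma(\hat\lambda(k,\x)-\lambda(k,\x))>u\big)\longrightarrow\exp(-\kappa u^\beta)\qquad\text{for all }u>0.\]
For $q=1$, every regular point has one of the two types.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Put $\epsilon_N=(\log N/N)^{2/(D+q+1)}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If there is a regular point of star type and $\|\hat g-g\|_\infty=o_P(\epsilon_N)$, then there are $c,C>0$ such that $\Prob(c\epsilon_N\le\|\hat\lambda-\lambda\|_\infty\le C\epsilon_N)\to1$.
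\item For $1\le q\le D-1$ and $r_0\le1/2$, there is a Gaussian model that satisfies the hypotheses of \textup{(a)}, with $k=1$. For $q=1$, there is also one with a regular point of equilateral type.
\item For $1\le q\le m$ and $r_0\le1/2$, there is a disjoint union $S\subset\R^{m+1}$ of round $m$-spheres with the following property. Under uniform sampling and for large $N$, the bottleneck distance in Theorem \ref{thm:rates}\textup{(b)} is at least $cN^{-2/(m+q)}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The proofs use three lemmas, which reduce the sample landscape to the minimum of $F$ over the sample tuples near $\sigma^*$.

\subsection{Reduction to the Death Simplex}

Call a simplicial complex $K$ with vertices in a metric space \emph{open} if every simplex has a neighborhood all of whose finite nonempty subsets are simplices. Let $K^{[j]}$ be the space of $(j+1)$-tuples that span a simplex. The first lemma is a version of a known comparison between discrete and topologized complexes; see \cite{GRW18,Gil24}.

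\begin{lemma}\label{lem:tuples}
Let $K\to K'$ be a simplicial map of open complexes that is continuous on vertices. If $K^{[j]}\to K'^{[j]}$ is a homotopy equivalence for all $j\le q+1$, then $\H_q(K)\to\H_q(K')$ is an isomorphism.
\end{lemma}

\begin{proof}
The singular chains $C_i(K^{[j]})$ form a double complex whose row $i=0$ is the ordered chain complex of $K$. The degree-$q$ homology of the total complex depends only on the columns $j\le q+1$. So it suffices to show that the inclusion of the row $i=0$ is a quasi-isomorphism.

For a singular simplex $\alpha$ in $K^{[j]}$, let $|\alpha|$ be the union of the images of its coordinates. Call $\alpha$ small if all finite nonempty subsets of $|\alpha|$ lie in $K$. By openness and barycentric subdivision, we may restrict to small simplices.

Assign to $\alpha$ two complexes: the ordered chains of the full simplex on $|\alpha|$, and the total complex of $C_\bullet(|\alpha|^{\bullet+1})$. Both are acyclic. Indeed, row $i$ of the second is the ordered chain complex of the full simplex on the set of singular $i$-simplices of $|\alpha|$, so taking homology along rows leaves the singular complex of a point. The first carrier gives a chain map to the row $i=0$. The two carriers show that both of its composites with the inclusion are homotopic to the identity.
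\end{proof}

Write $K_t=K(\R^D,g)_{\x+t\one}$, $K^X_t=K(X,g)_{\x+t\one}$, and $K_{<t}=\bigcup_{s<t}K_s$. The last complex is open, and its tuple spaces are the sets $\{F<t\}$. Applying (R1) at $u=\pm u_0$, for a small $u_0\in(0,h)$, gives $\x-(h+u_0)\one\in W$ and
\begin{equation}\label{eq:ranks}
\begin{aligned}
\rk(\H_q(K_{-h-u_0})\to\H_q(K_t))&\ge k&&\text{for }0\le t<h,\\
\rk(\H_q(K_{-h+u_0})\to\H_q(K_t))&<k&&\text{for }t>h.
\end{aligned}
\end{equation}
Conversely, these conditions imply $\lambda(k,\x)=h$ and (R1).

We also use the usual \emph{deformation argument}. At a nonstationary tuple, some direction strictly decreases all active functions. On a compact set of nonstationary tuples, a partition of unity combines these directions into a flow that decreases $F$ at a uniform rate. So $\{F<s\}\subset\{F<t\}$ is a homotopy equivalence if $[s,t]\subset(0,a_1-a)$ contains no stationary value.

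For $v=v'+v''\in T\oplus T^\perp$, define
\[\Lambda_\delta v=\sqrt\delta\,v'+\delta v'',\qquad F_\infty(v)=\max_{e\text{ active}}\big\{\langle\nabla\varphi_e,v''\rangle+\tfrac12\nabla^2\varphi_e(v',v')\big\},\]
with derivatives taken at $\sigma^*$, and let $B=\{F_\infty\le1\}$.

\begin{lemma}\label{lem:local}
Let $(k,\x)$ be regular. There are a product $V=V_0\times\dots\times V_{q+1}$ of small disjoint closed balls centered at the $y_i^*$, and numbers $c>0$ and $0<\eta<\min\{u_0/2,\,a_1-a-h\}$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $V$ we have $F(\sigma^*+v)\ge h+c(|v'|^2+|v''|)$, and $F>h+\eta$ on $\partial V$.
\item The set $B$ is a compact neighborhood of $0$. For every $\epsilon\in(0,1)$ and all small $\delta>0$, the set $A_\delta=V\cap\{F\le h+\delta\}$ satisfies
\[\sigma^*+\Lambda_{(1-\epsilon)\delta}B\subset A_\delta\subset\sigma^*+\Lambda_{(1+\epsilon)\delta}B.\]
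\item The reorderings of $\sigma^*$ are the only stationary tuples of length at most $q+2$ with value in $[h-\eta,h+\eta]$.
\item Regularity and type persist under small changes of $\x$ and uniformly $C^2$-small changes of $g$. The same $V$, $c$, $\eta$ and $u_0$ can be used for all these perturbations.
\end{enumerate}
\end{lemma}

\begin{proof}
The active gradients positively span $T^\perp$, so $F(\sigma^*+v)-h\ge c_1|v''|-C|v|^2$. For small $v$ we also have
\[F(\sigma^*+v)-h\ge\sum\theta_e(\varphi_e(\sigma^*+v)-h)\ge c_2|v'|^2-C|v''|^2.\]
Adding a small multiple of the first inequality to the second gives (i). By Taylor's formula, $(F(\sigma^*+\Lambda_\delta v)-h)/\delta\to F_\infty(v)$ uniformly on bounded sets. By (i), the sets $B$ and $\Lambda_\delta^{-1}(A_\delta-\sigma^*)$ are uniformly bounded. Since $F_\infty(\Lambda_sv)=sF_\infty(v)$, this gives (ii).

Next consider the following system in $(\sigma,\theta,t)$, where $e$ ranges over the indices active at $\sigma^*$:
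\begin{equation}\label{eq:kkt}
\sum\theta_e\nabla\varphi_e(\sigma)=0,\qquad\sum\theta_e=1,\qquad\varphi_e(\sigma)=t.
\end{equation}
Its Jacobian at the given solution is invertible. Indeed, a kernel vector $(v,\dot\theta,\dot t)$ satisfies $\langle\nabla\varphi_e,v\rangle=\dot t$ for all $e$, and averaging with weights $\theta_e$ gives $\dot t=0$ and $v\in T$. The equation $Qv+\sum\dot\theta_e\nabla\varphi_e=0$ then gives $Q(v,v)=0$, so $v=0$. Finally, $\dot\theta$ is a multiple of $\theta$ with sum zero.

By compactness and (R2), a stationary $(q+2)$-tuple with value near $h$ is close to a reordering of $\sigma^*$. By (R3), its multipliers are close to $\theta$ and hence positive, so it solves \eqref{eq:kkt}. The same is true after a small perturbation of $\x$ and $g$. By the implicit function theorem there is exactly one such solution. It satisfies (R3) with the same active indices, and the estimates for (i) are uniform. A shorter stationary tuple would give a stationary $(q+2)$-tuple with a repeated entry, so (iii) follows.

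It remains to check (R1) after a perturbation. Let $h'$ be the new stationary value. By inclusions of complexes, the inequalities \eqref{eq:ranks} persist at $t=h\mp\eta/2$, with a slightly smaller $u_0$. By the deformation argument and Lemma \ref{lem:tuples}, $\H_q(K_{<t})$ is constant on each side of $h'$ within $[h-\eta,h+\eta]$. So \eqref{eq:ranks} holds with $h'$ in place of $h$. Shrinking the constants once gives (iv).
\end{proof}

\begin{lemma}\label{lem:death}
Let $(k,\x)$ be regular and put $t_X=\min\{F(\sigma):\sigma\in X^{q+2}\cap V\}$. There is $\epsilon_0>0$, uniform over the perturbations in Lemma \ref{lem:local}\textup{(iv)}, such that $\delta_q\le\epsilon_0$ implies
\[t_X\le\lambda_{X,g}(k,\x)\le t_X+4\delta_q .\]
\end{lemma}

The error here is $\delta_q$, which is of smaller order than the bound $\delta_{q+1}$ in Theorem \ref{thm:stability}.

\begin{proof}
Every point of $\Omega$ is within $\sqrt{\epsilon_0r_0}$ of $X$. Choose $\epsilon_0\le u_0/8$ so small that $h\le t_X<h+\eta$, and that every tuple with $F<h-\eta$ is joined to a sample tuple by a segment in $\{F<h\}$.

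\smallskip\noindent\emph{Lower bound.} Let $K^-$ consist of the simplices of $K_{<h+\eta}$ that do not meet all the balls $V_i$. This complex is open. Its tuple spaces are $\{F<h+\eta\}$ for $j\le q$. For $j=q+1$, we remove $V$ and its reorderings from this set. A flow that decreases $F$ from below $h+\eta$ cannot cross $\partial V$. So the deformation argument and Lemmas \ref{lem:tuples} and \ref{lem:local}(iii) show that inclusion induces $\H_q(K_{<h-\eta})\cong\H_q(K^-)$.

By \eqref{eq:ranks}, there are thus $k$ cycles of $K_{-h-u_0}$ with independent classes in $K^-$. By Lemma \ref{lem:lift}, they are homologous in $K_{-h-u_0/2}$ to cycles of $K^X_{-h-u_0/2}$. For $0<t<t_X$, these lifts lie in $K^X_{-t}$, and $K^X_t\subset K^-$. So they are independent in $K^X_t$, and $\lambda_{X,g}(k,\x)\ge t$.

\smallskip\noindent\emph{Upper bound.} Fix $t\in(t_X,h+\eta)$ and $\delta>\delta_q$. We make two observations.

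First, every path component of $\{F<t\}\subset(\R^D)^{q+2}$ contains a sample tuple. Indeed, $F$ attains its minimum on each component. If this minimum is below $h-\eta$, the claim follows from the choice of $\epsilon_0$. Otherwise the minimizer is stationary, so it is a reordering of $\sigma^*$. By Lemma \ref{lem:local}(i), the set $V\cap\{F<t\}$ is a union of components of this second kind. It is therefore the single component through $\sigma^*$, and it contains the tuple defining $t_X$.

Second, there is $\epsilon>0$ such that a set $\tau\subset\Omega$ of $q+2$ points is $\delta$-liftable whenever two of its points $w,w'$ are within distance $\epsilon$. Given $y\in\tau$, name these points so that $w'\ne y$, and choose $z$ from \eqref{eq:delta} for the $q$ directions determined by $y$ and $\tau\setminus\{w'\}$. Then
\[\langle z-y,y-w'\rangle\le\delta_q|y-w'|+(\delta_q+\sqrt{\delta_qr_0})\,\epsilon,\]
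which gives \eqref{eq:lift} for small $\epsilon$.

Now let $\sigma$ be a $(q+2)$-tuple with $F(\sigma)<t$. Join it to a sample tuple $\tilde\sigma$ inside $\{F<t\}$, and follow this path in small steps, moving one entry at a time. Suppose that consecutive tuples $\sigma_1,\sigma_2$ differ by replacing $w$ with $w'$. Let $\omega$ be the $(q+3)$-tuple that has both $w$ and $w'$ in that place. For small enough steps, $F(\omega)<t$ and $|w-w'|\le\epsilon$. The identity $\partial\partial\omega=0$ expresses $\partial\sigma_1-\partial\sigma_2$ as the boundary of a chain of faces that contain both $w$ and $w'$. These faces are $\delta$-liftable. Summing over the steps, $\partial\sigma-\partial\tilde\sigma$ bounds in $\mathcal L_\delta\cap K_t$.

Let $c$ be a $q$-cycle of $K^X_{-h}$ that bounds in $K_{<t}$. Applying the previous paragraph to each simplex of a filling gives
\[c-\partial b'=\partial b'',\qquad b'\text{ a chain of }K^X_t,\quad b''\text{ a chain of }\mathcal L_\delta\cap K_t.\]
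The left side has its vertices in $X$. By Lemma \ref{lem:lift}, it is homologous in $K^X_{t+4\delta}$ to $\partial\Phi b''$. So $c$ bounds in $K^X_{t+4\delta}$. It follows from \eqref{eq:ranks} that
\[\rk(\H_q(K^X_{-h})\to\H_q(K^X_{t+4\delta}))\le\rk(\H_q(K_{-h})\to\H_q(K_{<t}))<k.\]
Since $t+4\delta>h$, this gives $\lambda_{X,g}(k,\x)\le t+4\delta$. Let $t\downarrow t_X$ and $\delta\downarrow\delta_q$.
\end{proof}

\subsection{Proofs of the Limit Laws and Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:weibull}]
For both types we have $q\le D-1$ and $\gamma<2/(D+q)$. So $\delta_1\le\delta_q=o_P(N^{-\gamma})$ by Theorem \ref{thm:rates}. By \eqref{eq:basic} and Lemma \ref{lem:death}, it suffices to prove the limit law for $N^\gamma(t_X-h)$. Put $\delta=uN^{-\gamma}$.

\smallskip\noindent\emph{Star type.} Let $n_i=y_0^*-y_i^*$ for $i\ge1$. The relation in (R3) shows that $\nabla g(y_i^*)$ is a positive multiple of $n_i$, and that $\nabla g(y_0^*)$ lies in the span of the $n_i$. Hence
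\[T=T_0\times n_1^\perp\times\dots\times n_{q+1}^\perp,\qquad T_0=\{n_1,\dots,n_{q+1}\}^\perp .\]
So $\Lambda_\delta$ acts on each factor separately, with determinant $\delta^{(D-q-1)/2+q+1}=\delta^\beta$ on the first. Let $E_\delta$ and $B_0$ be the projections of $A_\delta$ and $B$ to this factor. Lemma \ref{lem:local}(ii) gives $P(E_\delta)\sim\kappa\delta^\beta$, where $\kappa=p(y_0^*)\vol(B_0)$. Therefore
\[\Prob(X\cap E_\delta=\emptyset)=(1-P(E_\delta))^N\to\exp(-\kappa u^\beta).\]

If $X\cap E_\delta=\emptyset$, then $t_X>h+\delta$. Otherwise there is $(y_0,\dots,y_{q+1})\in A_\delta$ with $y_0\in X$. Replace each $y_i$, $i\ge1$, by the sample point that \eqref{eq:delta} provides for the single direction of $y_i-y_0$. This raises $g(y_i)$ by at most $\delta_1$. It raises $|y_i-y_0|$, which exceeds $r_0$, by at most $2\delta_1$. When $\delta$ and $\delta_1$ are small, the new tuple lies in $V$ and its other edges remain inactive. So $t_X\le h+\delta+2\delta_1$, and the limit law follows.

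\smallskip\noindent\emph{Equilateral type.} Here $t_X$ is the minimum of a kernel over triples, and we use Poisson approximation as in \cite{LM08}. Let $\Pi$ be the linear plane parallel to the triangle. By (R3), each $\nabla g(y_i^*)$ is a combination, with positive coefficients, of the two edge vectors leaving $y_i^*$. So the six active gradients lie in $\Pi^3$. They have rank five, and hence
\[T=(\Pi^\perp)^3\oplus\R(w_0,w_1,w_2)\qquad\text{for some }w_i\in\Pi.\]
Every $w_i$ is nonzero. For if $w_0=0$, then $w_1$ is orthogonal to the independent vectors $\nabla g(y_1^*)$ and $y_1^*-y_0^*$, so $w_1=0$, and likewise $w_2=0$.

Since $T$ has codimension five, $\det\Lambda_\delta=\delta^\beta$. Let $Z$ count the ordered triples of distinct sample points that lie in $A_\delta$. By Lemma \ref{lem:local}(ii),
\[\E Z\to\kappa u^\beta,\qquad\kappa=p(y_0^*)\,p(y_1^*)\,p(y_2^*)\vol(B).\]
Apply \eqref{eq:poisson}, with two triples being neighbors when they share a point. The first sum is $O(1/N)$.

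For the second sum, suppose that $\sigma,\tilde\sigma\in A_\delta$ share a point. It has the same position in both, because the $V_i$ are disjoint. The component of $\sigma-\tilde\sigma$ in $T$ is $O(\sqrt\delta)$, and its component in $T^\perp$ is $O(\delta)$. Since one entry of $\sigma-\tilde\sigma$ vanishes and every $w_i$ is nonzero, the coefficient of $(w_0,w_1,w_2)$ is $O(\delta)$. Given $\sigma$, each new entry of $\tilde\sigma$ is thus confined to a set of volume $O(\delta^{2+(D-2)/2})$. We have
\[N\delta^{(D+2)/2}=O(N^{-1/(3D+5)})\to0,\]
so the second sum tends to zero. Hence $\Prob(t_X>h+\delta)=\Prob(Z=0)\to\exp(-\kappa u^\beta)$.

\smallskip\noindent\emph{The two types exhaust the case $q=1$.} The graph of active edges is connected. Otherwise one of its components would give a shorter stationary tuple with value $h$, contrary to Lemma \ref{lem:local}(iii). So the graph is a path or a triangle. Two active edges meet at an angle in $(0,\pi/3]$, since the third side is no longer than they are and the vertices are distinct. Their directions are therefore independent. In particular, the edge gradients cannot cancel at any vertex, so every $\varphi_i$ is active.
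\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) The upper bound is Theorem \ref{thm:rates}. For small $s$, the pair $(k,\x+(s,0))$ is regular of star type. Let $h(s)$ be its value and $y_0^*(s)$ the center of its star. Differentiating \eqref{eq:kkt} gives $h'(s)=-\sum_i\theta_{0i}<0$. Since $g(y_0^*(s))=a+h(s)$, it follows that $|y_0^*(s)-y_0^*(\tilde s)|\ge c_1|s-\tilde s|$.

By Lemma \ref{lem:local}(i) and (iv), the set $E_\delta(s)$ of the previous proof lies within $C\sqrt\delta$ of $y_0^*(s)$ and has measure at most $C\delta^\beta$. We can thus choose at least $c_2\delta^{-1/2}$ of these sets that are pairwise disjoint. Take $\delta=c_3\epsilon_N$. The expected number of chosen sets that miss $X$ is at least $c_2\delta^{-1/2}N^{-2Cc_3^\beta}$, which tends to infinity if $c_3$ is small. The events of missing two disjoint sets are negatively correlated. By Chebyshev's inequality, some chosen set misses $X$ with probability tending to one. For that $s$, Lemma \ref{lem:death} gives $\lambda_{X,g}(k,\x+(s,0))\ge h(s)+\delta$. Now apply \eqref{eq:basic}.

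\smallskip
(b) Let $o_0=0$, and let $o_1,\dots,o_{q+1}\in\R^D$ be unit vectors with pairwise inner products $3/4$. They are linearly independent, and their mutual distances are $1/\sqrt2$. Let $d(y)=\min_{0\le i\le q+1}|y-o_i|$. Choose a smooth compactly supported probability density $p_0$ with
\[p_0=0.1-d\ \text{ on }\{0.01\le d\le0.07\},\]
and with $p_0\ge0.09$ on $\{d\le0.01\}$ and $p_0\le0.03$ on $\{d\ge0.07\}$. Take $a_1=-0.04$ and, for now, $g=-p_0$. Consider the diagonal line $(0.9+\rho,\,\rho-0.1)$ for $0.02\le\rho\le0.06$. On it, the sublevel set of $g$ is the union of the balls of radius $\rho$ about the $o_i$.

Write the mean of $o_1,\dots,o_{q+1}$ as $\mu e$, where $|e|=1$ and $\sqrt3/2\le\mu\le1$. Put $y_0^*=\rho e$, and for $i\ge1$ let $y_i^*$ be the point of the $i$th ball nearest to $y_0^*$. Then
\[|y_0^*-y_i^*|=\sqrt{1+\rho^2-2\rho\mu}-\rho.\]
This equals $0.9+\rho$ for some $\rho=\rho^*\in[1/30,1/20]$, which defines $\sigma^*$. The remaining edges have length at most $0.81$ and are inactive.

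The vectors $y_0^*-o_i$, $i\ge1$, are independent because $\rho^*\ne\mu$. They have equal lengths, and their sum is a negative multiple of $e=\nabla g(y_0^*)$. Also, $\nabla g(y_i^*)$ points from $y_i^*$ to $y_0^*$. Hence the active gradients satisfy exactly one relation, and it is positive. All active functions are convex near $\sigma^*$, and $\nabla^2g(y_i^*)$ is positive definite on $\nabla g(y_i^*)^\perp$. So (R3) holds.

Once each entry of a tuple is assigned to a ball, its entrance time is, in our range, a convex function. For such a function the stationary tuples are the global minimizers. When all $q+2$ balls are used, $\sigma^*$ is a strict minimizer and hence the only one. Each proper subtuple of $\sigma^*$ has independent active gradients, so it can be moved to enter earlier. Assignments that omit a ball therefore have minimum below $\rho^*$. So $\sigma^*$ is, up to order, the only stationary $(q+2)$-tuple at $\rho^*$.

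Now send each vertex to the index of its ball. This maps the open complex at parameter $\rho$ onto the boundary of a $(q+1)$-simplex for $\rho$ slightly below $\rho^*$, and onto the whole simplex for $\rho>\rho^*$. The fibers of the maps of tuple spaces are convex, so Lemma \ref{lem:tuples} gives isomorphisms on $\H_q$, natural in $\rho$. Thus a single class dies at $\rho^*$, and (R1) and (R2) hold for $k=1$ at points of the line slightly below $\rho^*$.

Finally, convolve $p_0$ with Gaussian noise and pass to the Gaussian model. Its filter tends to $-p_0$ in the uniform $C^2$ norm as the noise level and the bandwidth tend to zero. For small fixed values of both, Lemma \ref{lem:local}(iv) gives a regular point of star type. Moreover $N^{-1/2}=o(\epsilon_N)$, since $D+q+1\ge4$. For the equilateral type, let $o_0,o_1,o_2$ be the vertices of an equilateral triangle of side $1$, and move each by $\rho$ toward the center to obtain $y_i^*$. The same argument applies, with $1-\sqrt3\rho^*=0.9+\rho^*$.

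\smallskip
(c) Use the star configuration of (b) with $D=m+1$. Let $U$ be the union of the closed balls of radius $\rho^*$, let $S=\partial U$, and put $r^*=0.9+\rho^*$. As in (b), the open Rips complex of $U$ has the degree-$q$ homology of the boundary of a $(q+1)$-simplex at scales slightly below $r^*$, and has none at scales above $r^*$.

Push the points of ball $0$ in direction $e$, and those of the other balls in direction $-e$, as far as possible within their balls. Pushing one or both ends of a segment from ball $0$ to another ball does not lengthen it. All other distances in $U$ are at most $0.81$. At scales above $0.85$, this map $U\to S$ is therefore contiguous to the identity, both on $U$ and on $S$. So $S$ and $U$ have the same Rips homology at these scales.

By Lemma \ref{lem:lift}, with probability tending to one, the nonzero class lifts to $X$ at a fixed scale below $r^*$. The lift survives until some sample simplex meets all the spheres. By convexity and Lemma \ref{lem:local}(i), such a simplex of diameter at most $r^*+\delta$ has a vertex $y$ on sphere $0$ for which $y-y_0^*$ is $O(\sqrt\delta)$ along $T_0$ and $O(\delta)$ along $T_0^\perp$. The space $T_0$ is tangent to this sphere and has dimension $m-q$. These points $y$ therefore have area $O(\delta^{(m-q)/2+q})$. For $\delta=cN^{-2/(m+q)}$ with $c$ small, the sample misses them with probability at least $3/4$. In that case a bar of $X$, of length bounded below, ends after $r^*+\delta$, while all bars of $S$ end by $r^*$.
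\end{proof}

\section{Confidence Bands from a Single Point Cloud}

We now work in the Gaussian model. Algorithm \ref{alg:band} computes one landscape and resamples only the density estimate. The radii $\hat\delta_j$ are maxima of Lipschitz functions over compact sets, so a finite grid bounds them from above to any prescribed accuracy.

\begin{algorithm}
\caption{Confidence Band for the Population Landscape}\label{alg:band}
\begin{algorithmic}[1]
\Require Point cloud $X$, degree $q$, window $W$, bandwidth, level $\alpha\in(0,1)$
\Ensure Functions $\ell_N,u_N$ of $(k,\x)$
\State Compute $\hat g$ and $\hat\lambda$
\State Compute $\hat\delta_q$ and $\hat\delta_{q+1}$ from \eqref{eq:delta}, with filter $\hat g$ and $\Omega=\{\hat g\le a_1\}$
\State Let $\hat z$ be the $(1-\alpha)$-quantile of $\|\hat g^*-\hat g\|_\infty$, where $\hat g^*$ is computed from $N$ points drawn from $X$ with replacement
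\State Set $\ell_N=\hat\lambda-4\hat\delta_{q+1}-\hat z$ and $u_N=\hat\lambda+4\hat\delta_q+\hat z$
\end{algorithmic}
\end{algorithm}

The limit law also gives exact pointwise intervals, in the spirit of endpoint estimation \cite{RW64}. Take two disjoint subsamples of size $\lfloor N/2\rfloor$, and compute their landscapes at $(k,\x)$ using the filter $\hat g$. Let $L_1\le L_2$ be the two values.

\begin{theorem}[Inference from One Cloud]\label{thm:band}
Consider the Gaussian model with $1\le q\le D-1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\liminf_N\Prob(\ell_N\le\lambda\le u_N\text{ for all }k,\x)\ge1-\alpha$, and the width of the band is $O_P(\epsilon_N)$. If there is a regular point of star type, then no band that contains $\hat\lambda$ and has this coverage can have maximal width $o_P(\epsilon_N)$.
\item Let $D\ge3$, let $(k,\x)$ be regular of star or equilateral type with shape $\beta$, and put $\vartheta=\big(\frac{1-\alpha}{1+\alpha}\big)^{1/\beta}$. Then
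\[\Prob\Big(L_1-\frac{\vartheta}{1-\vartheta}(L_2-L_1)\le\lambda(k,\x)\le L_1\Big)\to1-\alpha.\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem \ref{thm:stability}, applied to $\hat g$, gives $\hat\lambda-4\hat\delta_{q+1}\le\lambda_{\R^D,\hat g}\le\hat\lambda+4\hat\delta_q$. By \eqref{eq:basic}, the band covers $\lambda$ whenever $\|\hat g-g\|_\infty\le\hat z$. This proves the coverage.

Fix $a'\in(a_1,0)$, and let $\delta'_j$ be the radii for $g$ with $a'$ in place of $a_1$. With probability tending to one, $\hat\delta_j\le\delta'_j+2\|\hat g-g\|_\infty$. The width bound follows from Theorem \ref{thm:rates} and $\hat z=O_P(N^{-1/2})$. The last assertion follows from Theorem \ref{thm:sharp}(a).

(b) Replacing $\hat g$ by $g$ changes both values by $o_P(N^{-\gamma})$ and makes the two subsample landscapes independent. By Theorem \ref{thm:weibull}, $L_1>h$ with probability tending to one. Moreover, $((L_1-h)/(L_2-h))^\beta$ converges in law to the ratio of the smaller to the larger of two independent standard exponential variables. This ratio has distribution function $2v/(1+v)$ on $[0,1]$, which equals $1-\alpha$ at $v=\vartheta^\beta$. Rearranging gives the interval.
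\end{proof}

For $q=1$, the choice $\beta=(3D+5)/2$ gives the wider interval, so it is asymptotically valid at every regular point without knowledge of the type.

These results also quantify the bias of the mean landscape $\E\hat\lambda$, which is the target of the bands in \cite{GMW25}. Landscapes in the Gaussian model are uniformly bounded, so Theorem \ref{thm:rates} gives $\|\E\hat\lambda-\lambda\|_\infty=O(\epsilon_N)$ for $1\le q\le D-1$. In the situation of Theorem \ref{thm:band}(b), the negative part of $\hat\lambda-\lambda$ is at most $4\delta_q+\|\hat g-g\|_\infty$ and is bounded, so it has expectation $o(N^{-\gamma})$. Theorem \ref{thm:weibull} and Fatou's lemma then give $\E\hat\lambda(k,\x)-\lambda(k,\x)\ge cN^{-\gamma}$ for large $N$. At such points the mean landscape overstates persistence by an amount at least comparable to the fluctuation of a single cloud, and averaging more clouds does not reduce it.

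\section{Discussion}

At positive scales, Euclidean Rips homology in degree $q$ needs first-order accuracy of the sample in only $q+1$ directions at a time. For smooth models this gives the worst-case rate of the density--Rips landscape in degrees $1\le q\le D-1$. For loops in the Gaussian model with $D\ge3$, the leading error at a regular point comes from the best available death triangle. It is an extreme value and dominates the Gaussian error of the density estimate. At points of star type, Theorem \ref{thm:sharp}(a) shows that $N^\gamma\|\hat\lambda-\lambda\|_\infty$ diverges, so the pointwise limit law has no counterpart in the supremum norm at the same rate.

The results have several limitations. They say nothing about scales below $r_0$. The rates and the band need no genericity, but the limit laws do. We have shown that regularity is an open and nonempty condition, not that it is generic. It excludes continuous families of death triangles, as arise under rotational symmetry, and deaths governed by fewer than $q+2$ points. The simultaneous band is conservative, and we have not studied its finite-sample performance.

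Finally, the lower bounds concern the complex built on the data points, not all estimators. Theorem \ref{thm:rates} allows the vertices to be drawn artificially, for instance uniformly from a large box. In the Gaussian model with $q\le D-1$, order $N^{(D+q+1)/4}\log N$ such vertices suffice for the error $O_P(N^{-1/2})$, whereas classical stability asks for order at least $N^{D/2}$. How few vertices suffice when they are placed adaptively is a natural next question.

\begin{thebibliography}{BEHW89}\small
\bibitem[AA17]{AA17} M.~Adamaszek and H.~Adams. The Vietoris--Rips complexes of a circle. \emph{Pacific J. Math.} 290, 2017.
\bibitem[ACD24]{ACD24} C.~Arnal, D.~Cohen-Steiner and V.~Divol. Wasserstein convergence of \v{C}ech persistence diagrams for samplings of submanifolds. \emph{NeurIPS}, 2024.
\bibitem[AGG89]{AGG89} R.~Arratia, L.~Goldstein and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 1989.
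\bibitem[ALLO24]{ALLO24} E.~Andr\'e, J.~Li, D.~Loiseaux and S.~Oudot. Estimating the persistent homology of $\R^n$-valued functions using function-geometric multifiltrations. Preprint, 2024.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem[BH21]{BH21} M.~B.~Botnan and C.~Hirsch. On the consistency and asymptotic normality of multiparameter persistent Betti numbers. arXiv:2109.05513, 2021.
\bibitem[Bub15]{Bub15} P.~Bubenik. Statistical topological data analysis using persistence landscapes. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem[CdSO14]{CdSO14} F.~Chazal, V.~de Silva and S.~Oudot. Persistence stability for geometric complexes. \emph{Geom. Dedicata} 173, 2014.
\bibitem[CFL+15]{CFL+15} F.~Chazal, B.~T.~Fasy, F.~Lecci, B.~Michel, A.~Rinaldo and L.~Wasserman. Subsampling methods for persistent homology. \emph{ICML}, 2015.
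\bibitem[CGLM15]{CGLM15} F.~Chazal, M.~Glisse, C.~Labru\`ere and B.~Michel. Convergence rates for persistence diagram estimation in topological data analysis. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem[DW96]{DW96} L.~D\"umbgen and G.~Walther. Rates of convergence for random approximations of convex sets. \emph{Adv. Appl. Probab.} 28, 1996.
\bibitem[FLR+14]{FLR+14} B.~T.~Fasy, F.~Lecci, A.~Rinaldo, L.~Wasserman, S.~Balakrishnan and A.~Singh. Confidence sets for persistence diagrams. \emph{Ann. Statist.} 42, 2014.
\bibitem[Gil24]{Gil24} P.~Gillespie. Vietoris thickenings and complexes are weakly homotopy equivalent. \emph{J. Appl. Comput. Topol.} 8, 2024.
\bibitem[GMW25]{GMW25} I.~Garc\'ia-Redondo, A.~Monod and Q.~Wang. Confidence bands for multiparameter persistence landscapes. arXiv:2504.01113, 2025.
\bibitem[GRW18]{GRW18} S.~Galatius and O.~Randal-Williams. Homological stability for moduli spaces of high dimensional manifolds.~I. \emph{J. Amer. Math. Soc.} 31, 2018.
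\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem[Kat89]{Kat89} M.~Katz. Diameter-extremal subsets of spheres. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem[Les12]{Les12} M.~Lesnick. Multidimensional interleavings and applications to topological inference. arXiv:1206.1365, 2012.
\bibitem[LM08]{LM08} W.~Lao and M.~Mayer. U-max-statistics. \emph{J. Multivariate Anal.} 99, 2008.
\bibitem[Mun84]{Mun84} J.~R.~Munkres. \emph{Elements of Algebraic Topology}. Addison-Wesley, 1984.
\bibitem[RW64]{RW64} D.~S.~Robson and J.~H.~Whitlock. Estimation of a truncation point. \emph{Biometrika} 51, 1964.
\bibitem[vdVW96]{vdVW96} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vip20]{Vip20} O.~Vipond. Multiparameter persistence landscapes. \emph{J. Mach. Learn. Res.} 21, 2020.
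\end{thebibliography}

\end{document}
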